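# Sharp regularity of controls and multipliers in control constrained boundary optimal control of the planar Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Dirichlet boundary control of the two-dimensional stationary Navier-Stokes equations with $\mathbf H^1$ tracking. The control acts on a smooth arc and is confined pointwise to translates of a closed convex set $K$. For data of class $W^{2,q}$, $q>2$, any viscosity and any $K$, we prove that every stationary control is locally Lipschitz and that its multiplier is a locally bounded function. The multiplier and the derivative of the control grow at most like the inverse square root of the distance to the ends of the arc. For componentwise bounds and $q>4$, the control is $C^{1,1/2}$ and the multiplier is $C^{0,1/2}$ inside the arc. For polygons, an obtuse angle $\theta$ lowers the exponent to $1-\theta/\pi$. Examples show that these exponents are sharp, and that for general $K$ the multiplier can be discontinuous. If the problem is feasible, then for almost every relaxation of the bound all global solutions are stationary, without any smallness assumption.

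*Key words:* Optimal boundary control with control constraints, Navier-Stokes equations, regularity of Lagrange multipliers, vector-valued thin obstacle problems

## 1 Introduction

A fluid is most naturally controlled through its walls, and every actuator has a limited range. This leads to Dirichlet control problems with pointwise constraints. Their numerical treatment depends on the regularity of the optimal control and of the multiplier of the constraint. For controls in $L^2$ this regularity can be read from a projection formula. In the energy space $\mathbf H^{1/2}$ no such formula is available.

Dirichlet control of the stationary Navier-Stokes equations was analyzed in [10]. De los Reyes and Kunisch [6] imposed a componentwise bound $u\le b$ in the energy space and derived an optimality system under a smallness condition on the optimal flow. Their multiplier is only an element of the dual of $\mathbf H^{1/2}_{00}$. Since it could not be evaluated pointwise, they applied a semi-smooth Newton method to a regularized problem. The energy space approach was developed further for the Poisson equation, where the bound produces a scalar Signorini problem [17], and for Stokes flow without constraints [9].

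For the Navier-Stokes equations the optimality system is a thin obstacle problem with a vector-valued constraint. The scalar theory goes back to Lewy [14], and $C^{1,1/2}$ regularity is due to Richardson [19] in the plane and to Athanasopoulos and Caffarelli [4] in higher dimensions. For the Lamé system with one constrained component, Hölder continuity of the gradient was proved in [13,21] and the optimal exponent in [1,20]. Such problems can be reduced to a scalar one. Convex constraints on boundary values, including arbitrary convex sets, were studied by Arkhipova and Ural'tseva [2,3]; as far as we know, that theory requires a diagonal principal part. In the present problem both components are constrained, and they are coupled at principal order. We know of no earlier result that gives even a bounded multiplier in this situation.

In this paper we determine the regularity in two dimensions, for a smooth control arc and data of class $W^{2,q}$, $q>2$. These data are more regular than those of [6]. For every closed convex constraint set and every viscosity, stationary controls are locally Lipschitz and their multipliers are locally bounded. For polygons and $C^{1,1}$ sets we obtain Hölder estimates, with the sharp exponent for polygons when $q$ is large enough. The bound of [6] with $q>4$ gives a $C^{1,1/2}$ control and a $C^{0,1/2}$ multiplier inside the arc. At the ends of the arc the multiplier can fail to be square integrable. We also remove the smallness condition of [6] for global solutions and almost every relaxation of the bound.

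The proof rests on a maximum principle which the Stokes system itself does not possess. The derivative of the control and the multiplier are encoded in two almost holomorphic functions $P$ and $Q$. Their product is real on the wall, and hence bounded. Where one factor is large the other is therefore small, and the control then slides along $\partial K$ in a fixed sense of rotation. By convexity, the logarithm of the large factor is subharmonic across the wall, up to a bounded correction. For polygons its Riesz mass is quantized by the angles, which gives the exponent. The classical tools are the complex representation of plane flows [16], the idea of the Hopf differential, the similarity principle [22] and Morrey's growth argument [15].

The paper is organized as follows. Section 2 contains two results on the linearized state equations. In section 3 we prove the existence of multipliers and state the main theorem, which is proved in section 4. Section 5 gives the examples.

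## 2 State equations

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $n$. The control acts on an open arc $\Gamma_1$ with two distinct end points. Its closure lies in an open arc $\Gamma_0\subset\Gamma$ of class $C^\infty$. We write $d$ for the distance to the end points, and set
$$\mathbf V=\{v\in\mathbf H^1_0(\Omega):\operatorname{div}v=0\},\qquad \mathbf X=\{w\in\mathbf H^1(\Omega):w=0\text{ on }\Gamma\setminus\Gamma_1\}.$$
The trace space of $\mathbf X$ is $\mathbf H^{1/2}_{00}(\Gamma_1)$. Test functions are dense in it, and Hardy's inequality $\|d^{-1/2}u\|_{L^2}\le C\|u\|_{\mathbf H^{1/2}_{00}}$ holds. Extension by zero is denoted by $\mathcal B$. With $c(u,v,w)=((u\cdot\nabla)v,w)$, the state equations for $y\in\mathbf H^1(\Omega)$ are
$$\nu(\nabla y,\nabla v)+c(y,y,v)=(f,v)\ \ \forall v\in\mathbf V,\qquad \operatorname{div}y=0,\qquad y|_\Gamma=g+\mathcal Bu. \tag{1}$$
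Uniqueness is never assumed. Throughout, $q>2$ and $\sigma=1-2/q$.

We identify $\mathbb R^2$ with $\mathbb C$, so that $v\cdot w=\operatorname{Re}(v\bar w)$, and write $\partial,\bar\partial$ for the Wirtinger derivatives. Boundaries are parametrized by arc length $x$, with the domain on the left. On a circle or on the line, $\Pi_\pm$ are the projections onto positive and negative frequencies, and
$$A=-i\partial_x(3\Pi_+-\Pi_-).$$

**Lemma 1** *Let $D$ be bounded, smooth and simply connected. Let $(w,p)\in\mathbf H^1(D)\times L^2(D)$ satisfy $-\Delta w+\nabla p\in\mathbf L^q(D)$ and $\operatorname{div}w=0$. Then*
$$\partial_nw-pn-A(w|_{\partial D})\in W^{1-1/q,q}(\partial D).$$

**Proof.** Subtracting a solution in $\mathbf W^{2,q}\times W^{1,q}$ with zero boundary values [8, Ch. IV], we may assume $\Delta w=\nabla p$. This says that $2\partial w-p=4\varphi'$ for a holomorphic $\varphi\in H^1(D)$. For every unit vector $n$, with $\tau=in$,
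$$\partial_nw-pn=n(\partial w-p)+\bar n\bar\partial w=-i\partial_\tau(4\varphi-w).$$
By Green's formula the traction on $\partial D$ is thus $-i\partial_x(4\varphi-w)$.

Since $\operatorname{div}w=0$, the function $\partial w$ is imaginary, so $\partial w=\varphi'-\overline{\varphi'}$. Hence $\overline{w-\varphi}+\bar z\varphi'$ is holomorphic. By the Plemelj formulas, the boundary values of a holomorphic $L^2$ function have a smooth $\Pi_-$ part. Multiplication by a smooth function preserves this property. Therefore $\Pi_-\varphi$ and $\Pi_+(w-\varphi)$ are smooth, so that $\varphi-\Pi_+w$ is smooth on $\partial D$. □

The next lemma extends the theorem of Fabre and Lebeau [7] from bounded to $\mathbf H^1$ drifts in the plane.

**Lemma 2** *Let $G\subset\mathbb R^2$ be open and connected, $y,\lambda\in\mathbf H^1_{loc}(G)$, $\phi\in L^2_{loc}(G)$, and*
$$-\nu\Delta\lambda-(y\cdot\nabla)\lambda+(\nabla y)^T\lambda+\nabla\phi=0,\qquad\operatorname{div}\lambda=0.$$
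*If $\lambda$ vanishes on a nonempty open set, then $\lambda=0$.*

**Proof.** Interior Stokes regularity, applied twice, gives $\lambda\in\mathbf H^2_{loc}$. Let $\omega=\operatorname{curl}\lambda$. Since $(y\cdot\nabla)\lambda=\omega y^\perp+\nabla(y\cdot\lambda)-(\nabla y)^T\lambda$, we have
$$\Delta\lambda=\nabla^\perp\omega,\qquad-\Delta\omega=\operatorname{curl}F,\qquad \nu F=\omega y^\perp-2(\nabla y)^T\lambda .$$
If $\lambda\ne0$, some closed disc in $G$, with centre $x_1$, meets $\operatorname{supp}\lambda$ at exactly one boundary point $x_0$. Put $\varrho=e^{-\kappa|x-x_1|^2}-e^{-\kappa|x_0-x_1|^2}$ with $\kappa$ large, and $\|v\|_\tau=\|e^{\tau\varrho}v\|_{L^2}$. For $v$ supported near $x_0$ and large $\tau$ we have the Carleman estimates [11,12]
$$\tau^{3/2}\|v\|_\tau+\tau^{1/2}\|\nabla v\|_\tau+\tau^{-1/2}\|\nabla^2v\|_\tau\le C\|\Delta v\|_\tau,$$
$$\tau^{1/2}\|v\|_\tau+\tau^{-1/2}\|\nabla v\|_\tau\le C(\|F_1\|_\tau+\tau^{-1}\|F_0\|_\tau)\quad\text{if }\Delta v=\operatorname{div}F_1+F_0.$$

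Let $\chi$ be a cut-off function equal to one near $x_0$. Then $\varrho\le-c_0<0$ on $\operatorname{supp}\nabla\chi\cap\operatorname{supp}\lambda$. Set $N=\|\chi F\|_\tau+C_\chi e^{-c_0\tau}$ with $C_\chi$ large. Applying the second estimate to $\chi\omega$, and then the first to $\chi\lambda$, gives
$$\tau^{1/2}\|e^{\tau\varrho}\chi\omega\|_{L^2}+\tau^{-1/2}\|e^{\tau\varrho}\chi\omega\|_{H^1}+\tau\|e^{\tau\varrho}\chi\lambda\|_{L^2}+\tau^{-1}\|e^{\tau\varrho}\chi\lambda\|_{H^2}\le CN,$$
with $C$ independent of $\chi$. By the inequalities of Ladyzhenskaya and Agmon,
$$\|e^{\tau\varrho}\chi\omega\|_{L^4}+\|e^{\tau\varrho}\chi\lambda\|_{L^\infty}\le CN.$$
Thus $\|\chi F\|_\tau\le C(\|y\|_{L^4}+\|\nabla y\|_{L^2})N$, where the norms of $y$ are taken over $\operatorname{supp}\chi$. If this support is small, we get $N\le2C_\chi e^{-c_0\tau}$. Letting $\tau\to\infty$ shows that $\lambda=0$ near $x_0$, a contradiction. □

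## 3 Optimal control problem

### 3.1 Problem statement

Let $\nu>0$ and $\alpha\ge0$, and let $K\subset\mathbb R^2$ be nonempty, closed and convex, with normal cones $N_K$. We assume that $g\in\mathbf H^{1/2}(\Gamma)$ has zero flux and that
$$f\in\mathbf L^2(\Omega),\quad z_d\in\mathbf W^{2,q}(\Omega),\quad g|_{\Gamma_0}\in\mathbf W^{2-1/q,q}(\Gamma_0),\quad b\in\mathbf W^{2-1/q,q}(\Gamma_1). \tag{2}$$
The problem is
$$\begin{cases}\min\ J(y,u)=\frac12\|y-z_d\|^2_{\mathbf H^1}+\frac\alpha2\|u\|^2_{\mathbf L^2(\Gamma_1)}\\ \text{subject to (1), }\ u\in\mathbf H^{1/2}_{00}(\Gamma_1),\ \ u-b\in K\text{ a.e.}\end{cases}\tag{$\mathcal P$}$$
The problem of [6] corresponds to $K=(-\infty,0]^2$. Rectangles give two-sided bounds, and discs bound the speed. On a straight wall, half-lines give purely tangential or purely normal controls.

A feasible pair is called *stationary* if there are $\lambda\in\mathbf V$, $\phi\in L^2(\Omega)$ and $\mu\in\mathbf H^{1/2}_{00}(\Gamma_1)'$ such that, for all $w\in\mathbf X$,
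$$\nu(\nabla\lambda,\nabla w)+c(y,w,\lambda)+c(w,y,\lambda)-(\phi,\operatorname{div}w)+(y-z_d,w)_{\mathbf H^1}+\alpha(u,w)_{\Gamma_1}+\langle\mu,w\rangle=0, \tag{3}$$
and
$$\langle\mu,\tilde u-u\rangle\le0\quad\text{for all }\tilde u\in\mathbf H^{1/2}_{00}(\Gamma_1)\text{ with }\tilde u-b\in K. \tag{4}$$
This is the optimality system (14) of [6], with the multiplier of the flux condition included in $\phi$.

### 3.2 First order necessary conditions

Let $(\mathcal P_a)$ be the problem with $K$ replaced by $K_a=K+[-a,a]^2$. For the quadrant this is the bound $u\le b+(a,a)$. The use of the value function below follows Clarke's idea of calmness [5].

**Theorem 3** *Let $(\mathcal P)$ have a feasible pair. For every $\nu>0$ and almost every $a>0$, problem $(\mathcal P_a)$ has global solutions, and all of them are stationary.*

**Proof.** Existence follows by the direct method, as in [6, Theorem 9]. The optimal value $\mathcal V(a)$ is nonincreasing, so it is differentiable almost everywhere. Fix such an $a$ and a solution $(y,u)$. There is an $M$ with $\mathcal V(a+s)\ge\mathcal V(a)-Ms$ for small $s\ge0$.

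Consider the closed convex set
$$\mathcal C=\{(w,s)\in\mathbf X\times[0,\infty):u+w-b\in K_{a+s}\text{ on }\Gamma_1\}.$$
Let $G(w)\in\mathbf V'\times L^2(\Omega)$ consist of the residual of the momentum equation at $y+w$ and of $\operatorname{div}w$. Then $(0,0)$ locally minimizes $J(y+w,u+w)+Ms$ on $\mathcal C\cap\{G=0\}$.

Let $\mathbf X_\infty$ be the space of all $w\in\mathbf X$ with bounded trace. Each such $w$ is the first component of an element of $\mathcal C$. We claim that $G'(0)\mathbf X_\infty=\mathbf V'\times L^2(\Omega)$.

On $\mathbf H^1_0$, the operator $G'(0)$ is a compact perturbation of the Stokes operator, so its range is closed and has finite codimension. Hence $G'(0)\mathbf X_\infty$ is closed. Suppose that $(\lambda,-\phi)$ annihilates it. Let $B$ be a small disc centred on $\Gamma_1$. Extend $\lambda$ and $\phi$ by zero to $\Omega\cup B$, and extend $y$ in $\mathbf H^1$. The equation of Lemma 2 then holds in $\Omega\cup B$. Thus $\lambda=0$, and consequently $\phi=0$. This proves the claim.

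The claim is the regular point condition, so the multiplier rule of [23] applies. It gives $(\lambda,\phi)$ such that the functional $l$ formed by all terms of (3) except the last satisfies $l(w)+Ms\ge0$ on $\mathcal C$. In particular $l$ vanishes on $\mathbf H^1_0$, so $l(w)=-\langle\mu,w\rangle$ for some $\mu$. The choice $s=0$ gives (4). □

### 3.3 Optimality system

The following theorem is our main result. It is proved at the end of section 4.

**Theorem 4** *Assume (2), and let $(y,u)$ be stationary with multiplier $\mu$.*

*(a) For every $K$, the control is locally Lipschitz on $\Gamma_1$, the multiplier is a function, and*
$$|u'|+|\mu|\le Cd^{-1/2},\qquad\mu\in N_K(u-b)\qquad\text{a.e. on }\Gamma_1.$$

*(b) Suppose that $K$ lies in a line, or that near each of its points $\partial K$ is either a $C^{1,1}$ arc or a corner formed by two segments. Let $0<\beta<1-2/q$ and $\beta\le\frac12$, and let $\beta\le1-\theta/\pi$ for the interior angle $\theta$ of every corner. Then*
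$$u\in C^{1,\beta}_{loc}(\Gamma_1),\qquad\mu\in C^{0,\beta}_{loc}(\Gamma_1).$$

For the bound $u\le b$ and $q>4$ we may take $\beta=\frac12$. The equation $\mu=\max(0,\mu+\gamma(u-b))$, $\gamma>0$, then holds at every point of $\Gamma_1$, without regularization. We do not claim that Newton's method for this equation converges superlinearly; see [18] on that question.

Part (a) also gives a rate for the regularization of [6]. Let $(y_\gamma,u_\gamma)$ be a global minimizer of $J+\frac\gamma2\|\operatorname{dist}(u-b,K)\|^2_{L^2(\Gamma_1)}$ subject to (1).

**Corollary 5** *In the situation of Theorem 4, assume that $|c(w,w,\lambda)|\le\frac\kappa2\|w\|^2_{\mathbf H^1}$ for some $\kappa<1$ and all solenoidal $w\in\mathbf X$. Then $\|y_\gamma-y\|_{\mathbf H^1}\le C(\gamma^{-1}\log\gamma)^{1/2}$ for $\gamma\ge2$.*

**Proof.** Put $w=y_\gamma-y$ and $\delta_\gamma=\operatorname{dist}(u_\gamma-b,K)$. We compare the penalized costs of the two pairs, use (3), and test (1) with $\lambda$. This gives
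$$\tfrac{1-\kappa}2\|w\|^2_{\mathbf H^1}+\tfrac\gamma2\|\delta_\gamma\|_{L^2}^2\le\int_{\Gamma_1}\mu\cdot w.$$
On $\{d>1/\gamma\}$ we use $\mu\cdot w\le|\mu|\delta_\gamma$, and elsewhere Hardy's inequality. The right side is then at most $C(\log\gamma)^{1/2}\|\delta_\gamma\|_{L^2}+C\gamma^{-1/2}\|w\|_{\mathbf H^1}$. Young's inequality finishes the proof. □

We now reduce (3) to an equation on the line. We identify $\Gamma_1$ with $I=(0,\ell)$ and extend $u$ by zero.

**Lemma 6** *At every stationary point, $e:=Au+\alpha u+\mu$ belongs to $W^{1-1/q,q}(I)$.*

**Proof.** Choose a smooth simply connected $D\subset\Omega$ such that $\overline D\cap\Gamma$ is a compact subarc of $\Gamma_0$ with $\overline\Gamma_1$ in its interior. We eliminate $\Delta y$ from the adjoint equation by means of (1). Then $\lambda$ solves a Stokes system whose right side lies in $\mathbf L^{q_1}$ for all $q_1<2$. Local regularity [8, Ch. IV] gives $\lambda\in\mathbf W^{2,q_1}(D)$, so $\nabla\lambda$ is integrable to every finite power on $D$.

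Put $w=y+\nu\lambda$ and $p=\phi+y\cdot\lambda$. Integration by parts in (3) yields
$$-\Delta w+\nabla p=z_d-y-\Delta z_d+(y\cdot\nabla)\lambda+(\nabla\lambda)^Ty\in\mathbf L^q(D),$$
$$\partial_nw-pn+\alpha u+\mu=\partial_nz_d\quad\text{on }\Gamma_1.$$
Now apply Lemma 1. Near $\overline\Gamma_1$ we have $w-\mathcal Bu=g\in W^{2-1/q,q}$. The operator $A$ has order one and its kernel is smooth off the diagonal. Its periodic and non-periodic kernels differ locally by a smooth function. The assertion follows. □

## 4 Regularity of the control and the multiplier

### 4.1 The local problem

We write $z=x+it$. The disc of radius $r$ about a real point is denoted by $B_r$, and its upper half by $B_r^+$. We use three standard facts [22].

**(D1)** The Cauchy transform is a right inverse of $\bar\partial$. On a disc it maps $L^{q_1}$ into $W^{1,q_1}\subset C^{0,1-2/q_1}$, for $2<q_1<\infty$.

**(D2)** If $H\in W^{1,1}(B_1^+)$ has real trace on the axis, Schwarz reflection and (D1) give
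$$\|H\|_{C^{0,1-2/q_1}(B^+_{1/2})}\le C(\|H\|_{L^1}+\|\bar\partial H\|_{L^{q_1}}).$$
Likewise, $\bar\partial s=F\in L^{q_1}(B_1^+)$ has a solution with real trace and $\|s\|_{W^{1,q_1}}\le C\|F\|_{L^{q_1}}$.

**(D3)** Let $\bar\partial H\in L^q$ and $0<\kappa\le\sigma$. Suppose that the oscillation of $H$, or the $L^2$ norm of $\nabla H$, is at most $C\delta^\kappa$ on all small half-discs $B_\delta^+$. Then $H$ is locally $C^{0,\kappa}$ up to the axis. Indeed, after subtracting a Cauchy transform, $H$ is holomorphic and $|H'|\le Ct^{\kappa-1}$.

For $V,M\in H^1(B_1^+)$, with $V=0$ near the curved boundary, set
$$[V,M]=\int_{B_1^+}(V_x\cdot M_t-V_t\cdot M_x)=\langle\partial_xM,V\rangle_{(-1,1)}.$$
The bracket depends only on the traces on the axis. We write $D_h$ for the difference quotient in $x$, and $S_h$ for the average over $(x,x+h)$, so that $D_h=\partial_xS_h$.

A *local solution* on a half-disc consists of holomorphic functions $\varphi,\psi\in H^1$ and a function $E\in H^1$ with the following two properties. First, $v=\varphi+\bar\psi$ takes values in $K$ on the diameter. Second,
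$$\mu=i\partial_x(3\varphi-\bar\psi)+E\quad\text{satisfies}\quad\langle\mu,\eta(\tilde v-v)\rangle\le0 \tag{5}$$
for all test functions $\eta\ge0$ on the diameter and all $K$-valued $\tilde v\in H^{1/2}$. This notion is invariant under dilations, with $E$ rescaled. The radii in the estimates below may be replaced by any other nested pair.

**Lemma 7** *A local solution on $B_1^+$ satisfies*
$$\|(\varphi',\psi')\|_{H^1(B^+_{1/2})}\le C\big(\|(\varphi',\psi')\|_{L^2}+\|\nabla E\|_{L^2}\big),$$
*with $C$ independent of $K$. Moreover, $\mu\in N_K(v)$ and $\mu\cdot v'=0$ a.e. on the diameter.*

**Proof.** We test (5) with $v(\cdot\pm h)$, translate one of the inequalities, and add. With $F=D_h\varphi$ and $G=D_h\psi$ this gives
$$[\eta^2(F+\bar G),\ i(3F-\bar G)+S_hE]\ge0.$$
The terms which contain neither $\nabla\eta$ nor $E$ sum to $-\int\eta^2(6|F'|^2+2|G'|^2)$. Young's inequality and $h\to0$ give the estimate.

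Hence $\mu$ is a function and $v$ is absolutely continuous. Testing with a countable dense set of constants $\tilde v\in K$ shows that $\mu\in N_K(v)$ a.e. For such $x$, the function $\xi\mapsto\mu(x)\cdot v(\xi)$ is maximal at $x$. Thus $\mu\cdot v'=0$ a.e. □

With a local solution we associate the functions
$$P=\varphi'-\tfrac i4E,\qquad Q=\psi'-\tfrac i4\bar E,\qquad\Phi=PQ. \tag{6}$$
They satisfy $|\bar\partial P|+|\bar\partial Q|\le|\nabla E|$. On the axis,
$$v'=P+\bar Q,\qquad\mu=i(3P-\bar Q),\qquad-4\operatorname{Im}\Phi=\mu\cdot v'=0. \tag{7}$$

### 4.2 A maximum principle

**Lemma 8** *Let $\mathcal O$ be a disc or a punctured disc centred at $0$, with upper half $\mathcal O^+$. Let $P,Q\in H^1_{loc}(\mathcal O^+)$ coincide, near each real point of $\mathcal O$, with the functions (6) of a local solution for some convex set. Let $k>0$ be locally Lipschitz and even in $t$, with $\log k$ subharmonic in $\mathcal O$. Assume that*
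$$\min(|P|,|Q|)\le k/6\ \text{ a.e. on the axis},\qquad\bar\partial P/k\in L^{q_1}(\mathcal O^+)\ \text{ for some }q_1>2.$$
*Let $s$ be the solution from (D2) of $\bar\partial s=1_{\{|P|>k\}}\bar\partial P/P$, and put*
$$L=\log k+\|s\|_\infty+1,\qquad W=\max(\log|e^{-s}P|,L).$$
*Then the even extension of $W$ is subharmonic in $\mathcal O$. The same holds with $P$ and $Q$ interchanged.*

**Proof.** Let $\eta\ge0$ be a test function in $\mathcal O$ with small support. All area integrals are over $\mathcal O^+$, and we have to show that $\int\nabla W\cdot\nabla\eta\le0$. Put
$$\zeta=\eta\min((W-L)/\varepsilon,1).$$
This function is bounded, belongs to $H^1$, and vanishes where $|P|\le2k$.

On $\{|P|>k\}$ we have $\bar\partial(e^{-s}P)=0$ a.e. Let $\Theta=\operatorname{Im}(dP/P)$. By the Cauchy-Riemann equations, and since $\operatorname{Im}s$ has zero trace,
$$\int\nabla W\cdot\nabla\zeta=\int d\zeta\wedge(\Theta-d\operatorname{Im}s)=\int d\zeta\wedge\Theta.$$
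Let $T=P/|P|$ and $M=i\chi(|P|/k)T$, where $\chi\ge0$ is Lipschitz, zero on $[0,1]$ and one on $[2,\infty)$. On $\{|P|>2k\}$ we have $dT=iT\Theta$ and $dM=-T\Theta$. Consequently
$$\int\nabla W\cdot\nabla\zeta=-[\zeta T,M]. \tag{8}$$

We claim that the bracket is nonnegative. It vanishes if $\operatorname{supp}\eta$ misses the axis. Otherwise, consider a real point with $|P|>k$. Since $\Phi$ is real, $\bar Q=\rho P$ with $\rho\in[-\frac16,\frac16]$. By (7),
$$v'=(1+\rho)P,\qquad\mu=(3-\rho)\,iP. \tag{9}$$
Thus $M\in N_K(v)$ a.e. on the axis. Monotonicity of the normal cone gives $D_hv\cdot D_hM\ge0$ a.e.

Put $\mathcal N(\xi)=\xi/\max(|\xi|,k_*)$, where $k_*$ is the minimum of $k$ on $\operatorname{supp}\eta$. Then
$$[\zeta\mathcal N(D_hv),S_hM]=\int_{\mathbb R}\zeta\,\mathcal N(D_hv)\cdot D_hM\,dx\ge0.$$
By Lemma 7, $D_hv\to v_x$ in $H^1$. Hence $\zeta\mathcal N(D_hv)$ converges weakly in $H^1$ to $\zeta\mathcal N(v_x)$, while $S_hM\to M$ strongly. By (9), the trace of $\zeta\mathcal N(v_x)$ is $\zeta T$. This proves the claim.

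So $\int\nabla W\cdot\nabla\zeta\le0$. Since $L$ is even and subharmonic, also $\int\nabla L\cdot\nabla(\eta-\zeta)\le0$. We add these inequalities and drop a nonnegative term:
$$\int\nabla L\cdot\nabla\eta+\int\min((W-L)/\varepsilon,1)\,\nabla(W-L)\cdot\nabla\eta\le0.$$
Letting $\varepsilon\to0$ proves the assertion for $P$.

At real points with $|Q|>k$ we have $P=\rho\bar Q$ with $\rho\in[-\frac16,\frac16]$, and
$$v'=(1+\rho)\bar Q,\qquad\mu=(1-3\rho)(-i\bar Q). \tag{10}$$
Take $T=\bar Q/|Q|$, $M=-i\chi(|Q|/k)T$ and $\Theta=\operatorname{Im}(dQ/Q)$. Again $dM=-T\Theta$, so (8) holds and the proof is the same. □

**Proposition 9** *A local solution on $B_1^+$ with $E\in W^{1,q}$ satisfies*
$$\|(\varphi',\psi')\|_{L^\infty(B^+_{1/2})}\le C\big(\|(\varphi',\psi')\|_{L^2}+\|E\|_{W^{1,q}}\big),$$
*where $C$ depends only on $q$.*

**Proof.** Multiplying the solution and $K$ by a constant, we may assume that the sum on the right equals one. By Lemma 7, $P$ and $Q$ are bounded in $H^1(B^+_{7/8})$. Hence $\bar\partial\Phi$ is bounded in $L^{q_1}$ for $2<q_1<q$. By (7) and (D2), $|\Phi|\le C$ on $B^+_{3/4}$.

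Lemma 8 therefore applies with a constant $k$. The function $W$ is bounded in $L^1(B_{3/4})$, so the mean value inequality bounds it from above on $B_{1/2}$. This bounds $P$, and $Q$ is treated in the same way. □

### 4.3 Hölder estimates

**Lemma 10** *Let $H=H_1+iH_2\in H^1(B_1^+)$ with $\|H_1\|_\infty+\|\bar\partial H\|_{L^q}\le M$. Let $\Sigma\subset\mathbb R$ be a nonempty set whose points are at mutual distance at least $\varepsilon_0$. Assume that $H_1=0$ or $H_2\in\Sigma$ at almost every point of the axis. If $0<\kappa\le\frac12$ and $\kappa<\sigma$, then the $C^{0,\kappa}$ seminorm of $H$ on $B^+_{1/4}$ is at most $C(M,\varepsilon_0,q,\kappa)$.*

**Proof.** We first show that
$$[\eta H_1,H_2]=0 \tag{11}$$
for Lipschitz cut-off functions $\eta$. Put
$$H_1^\varepsilon=(|H_1|-\varepsilon)_+\operatorname{sgn}H_1,\qquad\chi=(1-4\operatorname{dist}(H_2,\Sigma)/\varepsilon_0)_+ .$$
Let $\varsigma$ be bounded and Lipschitz, with $\varsigma(\xi)=\xi-a$ whenever $a\in\Sigma$ and $|\xi-a|\le\varepsilon_0/4$. The function $Z=\min(|H_1|/\varepsilon,1)\varsigma(H_2)$ has zero trace, and $dZ=dH_2$ where $\chi H_1^\varepsilon\ne0$. The functions $\chi H_1^\varepsilon$ and $H_1^\varepsilon$ have the same trace. Hence
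$$[\eta H_1^\varepsilon,H_2]=[\eta\chi H_1^\varepsilon,H_2]=[\eta\chi H_1^\varepsilon,Z]=0.$$
Letting $\varepsilon\to0$ gives (11).

The Jacobian of $H$ is $|\partial H|^2-|\bar\partial H|^2$. So (11), with $\eta^2$ in place of $\eta$, bounds $\nabla H$ in $L^2(B^+_{3/4})$. Now fix a centre in $(-\frac12,\frac12)$ and use polar coordinates $(r,\vartheta)$. With radial $\eta$, (11) gives
$$\int_{B_r^+}(|\partial H|^2-|\bar\partial H|^2)=\int_0^\pi H_1\,\partial_\vartheta H_2\,d\vartheta\qquad\text{for a.e. }r<\tfrac14. \tag{12}$$

Call $r$ exceptional if the image of the half-circle has length at least $\varepsilon_0$. By the Cauchy-Schwarz inequality, the exceptional set has bounded measure with respect to $dr/r$. For almost every other $r$, either $H_1$ vanishes at an end of the half-circle, or $H_2$ has the same value at both ends. In the second case we may subtract an end value from $H_1$ on the right of (12). In both cases Wirtinger's inequality bounds that side by
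$$2\|\partial_\vartheta H_1\|_{L^2}\|\partial_\vartheta H_2\|_{L^2}\le\int_0^\pi|\partial_\vartheta H|^2d\vartheta .$$

Let $\mathcal F(r)^2=\int_{B_r^+}(|\partial H|+|\bar\partial H|)^2$. Since $\|\bar\partial H\|_{L^2(B_r^+)}\le Cr^\sigma$, we obtain $\mathcal F^2-Cr^\sigma\mathcal F\le2r\mathcal F\mathcal F'$. Hence $r\mathcal F'\ge\kappa\mathcal F-Cr^\sigma$. The increasing function $\mathcal G=\mathcal F+Cr^\sigma/(\sigma-\kappa)$ therefore satisfies $r\mathcal G'\ge\kappa\mathcal G$ outside the exceptional set. Integration gives $\mathcal F\le Cr^\kappa$, and (D3) applies. □

**Proposition 11** *Let $K$ and $\beta$ be as in Theorem 4(b). For every local solution with $E\in W^{1,q}$, the functions $P$ and $Q$ are locally $C^{0,\beta}$ up to the axis.*

**Proof.** By Proposition 9, $P$ and $Q$ are locally bounded and $v$ is locally Lipschitz. We work near a real point $x_0$.

Suppose first that $K$ has interior points and that $v(x_0)$ is not a corner. Near $x_0$ there is then a Lipschitz unit vector $\tau(x)$ with $\mu\in\mathbb Ri\tau$. Put $P_1=\bar\tau P$ and $Q_1=\tau Q$. By (7), $3P_1+Q_1$ is real on the axis, and so is
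$$(3P_1-Q_1)^2=(3P_1+Q_1)^2-12\Phi.$$
We apply (D2) to $3P_1+Q_1$, and Lemma 10 with $\Sigma=\{0\}$ to $3P_1-Q_1$. If instead $K$ lies in a line with direction $\tau$, then $P_1-Q_1$ and $(P_1+Q_1)^2$ are real, and we conclude in the same way.

It remains to treat a sector $K$ of angle $\theta$. Its outer normals $n_1,n_2$ enclose the angle $\pi-\theta$. By (7), one of the following holds at almost every real point:

- (i) $v$ is an interior point, $\mu=0$ and $\bar Q=3P$;
- (ii) $v$ is the vertex, $v'=0$ and $\bar Q=-P$;
- (iii) $v$ lies on the open side $j$, and $P,\bar Q\in\mathbb Rin_j$.

If $P\ne0$ and $|Q|\le|P|/6$, we are in case (iii), and $iP\in\mathbb R_+n_j$ by (9). If $Q\neq0$ and $|P|\le|Q|/6$, then (10) gives $-i\bar Q\in\mathbb R_+n_j$.

We prove the following improvement. *If $P,Q\in C^{0,\kappa_0}$ near $x_0$, where $\kappa_0=0$ means bounded, and if $\kappa_0<\kappa\le\beta$ and $2\kappa<\kappa_0+\sigma$, then $P,Q\in C^{0,\kappa}$ near $x_0$.* Since $\beta<\sigma$, finitely many improvements lead from $0$ to $\beta$.

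By (D3) it suffices to show that
$$\operatorname{osc}_{B_\delta^+}P+\operatorname{osc}_{B_\delta^+}Q\le C\delta^\kappa,\qquad0<\delta\le\tfrac18, \tag{13}$$
uniformly for real centres near $x_0$. After a translation and a fixed dilation, the centre is $0$ and the hypotheses hold on $B_2^+$. Put
$$r_0=\min\big(|\Phi(0)|^{1/(2\kappa)},\tfrac18\big).$$

*Step 1: the smaller factor.* Let $R=|P|+|Q|$. We reflect $\Phi$ and use the Cauchy transform. For real $|x|\le1$,
$$|\Phi(x)-\Phi(0)|\le C|x|+C|x|\int_{B_2^+}\frac{(R(x)+C|\zeta-x|^{\kappa_0})\,|\nabla E(\zeta)|}{|\zeta|\,|\zeta-x|}\le C\big(R(x)|x|^\sigma+|x|^{2\kappa}\big).$$
Here Hölder's inequality bounds the contribution of $|\zeta-x|^{\kappa_0}$ by $C|x|^{\min(1,\kappa_0+\sigma)}$, with a logarithmic factor only if $\kappa_0+\sigma=1$. With $k_0=\max(|x|,r_0)^\kappa$ we get $|P||Q|\le C(k_0^2+Rk_0)$. It follows that
$$\min(|P|,|Q|)\le C\max(|x|,r_0)^\kappa\quad\text{a.e. on }(-1,1). \tag{14}$$

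*Step 2: proof of (13) for $\delta\ge r_0$.* We treat $P$; the argument for $Q$ is identical. By (14), Lemma 8 applies in $B_1$ with $k=C_1\max(|z|,\delta)^\kappa$. Since $\kappa<\sigma$, the function $|\nabla E||z|^{-\kappa}$ lies in some $L^{q_1}$ with $q_1>2$. So $\|s\|_\infty$ is bounded independently of $\delta$, and
$$\kappa\log|z|-C\le L\le W\le C.$$
In particular $W$ is bounded in $L^1(B_1)$. Its Riesz representation gives
$$\int_{B_r}|\nabla W|\le Cr,\qquad r\le\tfrac12. \tag{15}$$

Let $2\pi\Lambda(r)$ be the Riesz mass of $W$ in $B_r$, and let $m(r)\ge0$ be the mean of $W-L$ on $\{|z|=r\}$. Then $\Lambda$ is nonnegative and nondecreasing, $m(\frac14)\le C$, and
$$rm'(r)=\Lambda(r)-\kappa\qquad\text{for a.e. }r>\delta. \tag{16}$$

For almost every $r$, the functions $P$ and $s$ are absolutely continuous on the closed half-circle, and their end values are the traces. Call such an $r$ *good* if $W>L$ on the whole half-circle. For almost every good $r$, the Cauchy-Riemann equations give
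$$\pi\Lambda(r)=\int_0^\pi r\,\partial_rW\,d\vartheta=\int_0^\pi\partial_\vartheta\arg(e^{-s}P)\,d\vartheta.$$
At both ends $s$ is real and $iP\in\mathbb R_+n_1\cup\mathbb R_+n_2$. So the right side belongs to $\{0,\pm(\pi-\theta)\}+2\pi\mathbb Z$. Consequently
$$\Lambda(r)=0\quad\text{or}\quad\Lambda(r)\ge1-\theta/\pi\ge\kappa\qquad\text{for a.e. good }r. \tag{17}$$

If $r>\delta$ is not good, then $m(r)\le\int_{|z|=r}|\nabla W|$. By (15) and (16), there is thus a constant $C_2$ with the following property. If $\delta\le\rho\le\frac18$ and $m(\rho)>C_2$, then the good radii in $(\rho,2\rho)$ have positive measure.

Put $C_3=C_2+m(\frac14)+2$. By (16), $m<C_3$ on $[\frac18,\frac14]$. Let $\rho$ be the smallest number in $[\delta,\frac18]$ such that $m\le C_3$ on $[\rho,\frac14]$. The Poisson integral over $\{|z|=2\rho\}$ gives $W\le L(2\rho)+3C_3$ in $B_\rho$. Hence
$$|P|\le C\rho^\kappa\quad\text{in }B_\rho^+. \tag{18}$$
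If $\rho=\delta$, we are done.

Otherwise $m(\rho)=C_3$, and there is a good $r\in(\rho,2\rho)$ satisfying (17). If $\Lambda(r)\ge\kappa$, then $m$ is nondecreasing on $[r,\frac14]$. This would give $m(\rho)\le m(\frac14)+\kappa\log2<C_3$. So $\Lambda(r)=0$, and $W$ is harmonic in $B_r$.

The function $W-L$ is then nonnegative, superharmonic and not identically zero in $B_r$, so it is positive. Thus $e^{-s}P$ is holomorphic in $B_r^+$, and its argument is conjugate to the even harmonic function $W$. This argument is therefore constant on the diameter, so the trace of $P$ on $(-\rho,\rho)$ lies in a line through $0$. By (D2) on $B_\rho^+$ and (18),
$$\operatorname{osc}_{B_\delta^+}P\le C(\delta/\rho)^\sigma(\rho^\kappa+\rho^\sigma)\le C\delta^\kappa .$$

*Step 3: proof of (13) for $\delta<r_0$.* Put $\hat P(z)=r_0^{-\kappa}P(r_0z)$, define $\hat Q$ in the same way, and let $\hat\Phi=\hat P\hat Q$. On $B_1^+$, the oscillations of $\hat P,\hat Q$ are bounded by Step 2, and $\bar\partial\hat P,\bar\partial\hat Q$ are bounded in $L^q$. Moreover $|\hat\Phi(0)|\ge1$, and $\min(|\hat P|,|\hat Q|)\le C$ on the axis by (14). It suffices to bound the $C^{0,\kappa}$ seminorms of $\hat P,\hat Q$ on a half-disc of fixed radius. Let $M$ be a large constant.

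Suppose that $\sup|\hat P|>M$. Then $|\hat P|\ge M-C$ everywhere. So (iii) holds almost everywhere, with $i\hat P\in\mathbb R_+n_j$. As the oscillation of $\hat P$ is bounded and $M$ is large, only one index $j$ occurs. The traces of $\hat P$ and $\hat Q$ thus lie in fixed lines. We subtract constants belonging to these lines and apply (D2). The case $\sup|\hat Q|>M$ is the same.

Suppose now that $|\hat P|,|\hat Q|\le M$. By (D2), $\hat\Phi$ is bounded in $C^{0,\sigma}(B^+_{1/2})$. On a fixed smaller half-disc we therefore have $|\hat\Phi|\ge\frac12$ and $|\hat P|,|\hat Q|\ge1/(2M)$, and $\hat\Phi$ has constant sign on its diameter. There $H=\log(\hat P/\hat Q)$ belongs to $H^1$, its real part is bounded, and $\bar\partial H$ is bounded in $L^q$. The three cases read as follows:

- in case (i), $\hat\Phi>0$ and $\operatorname{Re}H=-\log3$;
- in case (ii), $\hat\Phi<0$ and $\operatorname{Re}H=0$;
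- in case (iii), $\operatorname{Im}H\in2\arg n_j+\pi\mathbb Z$.

Only one of the first two cases can occur. So Lemma 10 applies to $H+\log3$ or to $H$. The identities $\hat P^2=\hat\Phi e^H$ and $\hat Q=\hat\Phi/\hat P$ give the required bound. □

### 4.4 Proof of the main theorem

**Proof of Theorem 4.** Extend $b$ to a compactly supported element of $W^{2-1/q,q}(\mathbb R)$. Using $\Pi_\pm$, write
$$u=\varphi_0+\bar\psi_0,\qquad b=\varphi_1+\bar\psi_1,$$
with functions holomorphic in the upper half-plane. On bounded subsets of the half-plane, $\varphi_0,\psi_0\in H^1$, and $\varphi_1',\psi_1'$ are bounded. Let $E_0\in W^{1,q}$ be an extension of $e-Ab$, and put
$$E=E_0-\alpha(\varphi_0+\bar\psi_0).$$
By Lemma 6 and (4), the triple $(\varphi_0-\varphi_1,\psi_0-\psi_1,E)$ is a local solution near each point of $I$, with $v=u-b$ and multiplier $\mu$. Lemma 7 shows that $E\in W^{1,q}$ near these points. Propositions 9 and 11, together with (7), give all the assertions inside $I$.

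It remains to prove the bound at the end points. We consider $0$; the other end is treated in the same way. Near the negative axis, $(\varphi_0,\psi_0,E)$ is a local solution for the set $\{0\}$.

Rescale the half-discs of radius $r/2$ about $\pm r$ to unit size. The $L^2$ norms of the derivatives of the holomorphic functions are invariant, and the rescaled $E$ is bounded in $H^1$. By Lemma 7 it is then bounded in $W^{1,q}$ on a smaller half-disc. Proposition 9, and the mean value property away from the axis, give
$$|\varphi_0'|+|\psi_0'|\le C/|z|\quad\text{near }0.$$

Let $\chi$ be a smooth function of $\arg z$, equal to one near the positive axis and zero near the negative axis. Put
$$P=\varphi_0'-\chi\varphi_1'-\tfrac i4E,\qquad Q=\psi_0'-\chi\psi_1'-\tfrac i4\bar E.$$
Near each small real $x\ne0$, these are the functions (6) of a local solution. Near $0$ they belong to $L^2$ and satisfy
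$$|P|+|Q|\le C/|z|,\qquad|\bar\partial P|+|\bar\partial Q|\le C/|z|+|\nabla E_0|.$$

We show that the bound $|P|+|Q|\le C|z|^{-a}$ improves to the exponent $a'$, for $(a,a')=(1,\frac34)$ and then for $(a,a')=(\frac34,\frac12)$. The function $zPQ$ is real on the axis, and we reflect it. Away from the origin,
$$|\bar\partial(zPQ)|\le C(|z|^{-a}+|\nabla E_0|).$$
Since $PQ\in L^1$, a cut-off argument shows that $\bar\partial(zPQ)$ has no singular part at $0$. By the Cauchy transform, $zPQ=O(\log(1/|z|))$ if $a=1$, and $zPQ$ is bounded if $a=\frac34$. In both cases $|PQ|\le k^2/36$ with $k=C|z|^{-a'}$. Moreover
$$|\bar\partial P|/k\le C(|z|^{-1/2}+|\nabla E_0|),$$
which lies in some $L^{q_1}$ with $q_1>2$.

By Lemma 8, $W-L$ is subharmonic in a punctured disc. It is bounded near the outer circle and grows at most logarithmically at $0$. On the negative axis $u'=0$, so $|P|=|Q|\le k/6$ there. Since $P$ is continuous up to that axis, $W-L$ vanishes near it. We apply the maximum principle to $W-L-\varepsilon\operatorname{Re}z^{-1/4}$ in the slit disc and let $\varepsilon\to0$. This gives $W-L\le C$, that is, $|P|\le C|z|^{-a'}$. The same holds for $Q$.

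By (7) we conclude that $|u'|+|\mu|\le Cx^{-1/2}$. Finally, this function represents the functional $\mu$ on all of $\mathbf H^{1/2}_{00}(\Gamma_1)$, because test functions are dense and it lies in $L^{q_1}$ for $q_1<2$. □

## 5 Examples

In this section $\Omega$ is smooth and simply connected, $g=0$, and $\nu>0$, $\alpha\ge0$ are arbitrary. The singularities below occur for unique global solutions.

**Lemma 12** *Let $q_1>1$, let $u\in W_0^{1,q_1}(I)$ have zero flux, and let $\mu\in L^{q_1}(I)$. Assume that $u-b\in K$, $\mu\in N_K(u-b)$ and $Au+\alpha u+\mu\in W^{1-1/q,q}(I)$. Then there are $f\in\mathbf L^2(\Omega)$ and $z_d\in\mathbf W^{2,q}(\Omega)$ for which $u$ is the unique optimal control and $\mu$ is a multiplier.*

**Proof.** Let $(y,p)$ solve the homogeneous Stokes system with boundary values $\mathcal Bu$. Then $\nabla y$ is integrable to some power greater than two. So $f=(y\cdot\nabla)y\in\mathbf L^2$, and (1) holds.

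By Lemma 1, the function $\partial_ny-pn+\alpha u+\mu$ on $\Gamma_1$ extends to an element of $W^{1-1/q,q}(\Gamma)$. Let $z_d$ solve $z_d-\Delta z_d=y$ with these Neumann data. Then (3) holds with $\lambda=0$ and $\phi=p$. For each feasible pair $(\tilde y,\tilde u)$, equations (3) and (4) give
$$J(\tilde y,\tilde u)-J(y,u)\ge\tfrac12\|\tilde y-y\|^2_{\mathbf H^1}.\qquad\square$$

In each example we choose $\varphi,\psi$ holomorphic in the upper half-plane and smooth up to $\mathbb R$ outside a compact set $S$. They are such that on $I$
$$v=\varphi+\bar\psi\in K,\qquad\mu_0=i(3\varphi'-\overline{\psi'})\in N_K(v).$$
Let $0\le\chi\le1$ be a smooth cut-off function equal to one near $S$, supported in $I$ if $S\subset I$. Since $\Pi_-(\chi\varphi)$ and $\Pi_-(\chi\psi)$ are smooth, so is $A(\chi v)+\chi\mu_0$.

We put $u=\chi v+b_0$, where $b_0\in C_c^\infty(I)$ makes the flux vanish. If $K$ is a cone, we take $b=b_0$ and $\mu=\chi\mu_0$. Otherwise we take $b=u-v$ and $\mu=\mu_0$. In either case $b$ is smooth. In Examples 1–3 we fix $x_0\in I$; there $u$ is Lipschitz, and Lemma 12 applies for every $q<\infty$.

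### 5.1 Example 1

Let $K=\{re^{i\vartheta}:r\ge0,\ -\theta\le\vartheta\le0\}$ with $0<\theta<\pi$, and take
$$\varphi=(z-x_0)^{2-\theta/\pi},\qquad\psi=0.$$
The map $\varphi$ is conformal onto the exterior of $K$, so $\mu_0=3i\varphi'$ is an outer normal. The Hölder exponent of $u'$ and $\mu$ at $x_0$ is exactly $1-\theta/\pi$. After a rotation, the case $\theta=\pi/2$ shows that the exponent $\frac12$ is sharp for the bound $u\le b$.

### 5.2 Example 2

Let $K=\{re^{i\vartheta}:r\ge0,\ 0\le\vartheta\le\theta\}$ with $0<\theta\le\pi$, and take
$$\varphi=\tfrac{2i}3(z-x_0)^{3/2}+M,\qquad\psi=-2i(z-x_0)^{3/2},$$
with $M>0$ large. For $x>x_0$ we have $v=M+\frac{8i}3(x-x_0)^{3/2}$ and $\mu_0=0$. For $x<x_0$, $v$ is real and $\mu_0=-6i|x-x_0|^{1/2}$. Together with Example 1, this shows that $\min(\frac12,1-\theta/\pi)$ is the sharp exponent for every sector.

### 5.3 Example 3

Let $x_j=x_0+2^{-j}\varepsilon\in I$ and $\varepsilon_j=2^{-j-2}$ for $j\ge1$, and take
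$$\varphi'=\prod_{j\ge1}(z-x_j)^{\varepsilon_j},\qquad\psi=0.$$
On the axis, $\arg\varphi'$ is nonincreasing with values in $[0,\pi/4]$. So $\varphi(\mathbb R)$ is the graph of a concave function. If $K$ is the closed region below this graph, then $3i\varphi'$ is an outer normal.

The modulus $|\varphi'|$ tends to zero at every $x_j$, but it is bounded away from zero to the left of $x_0$. Hence neither $u'$ nor $\mu$ is continuous at $x_0$. For general convex sets, the interior regularity in Theorem 4(a) thus cannot be improved to $C^1$.

### 5.4 Example 4

Let $K=(-\infty,0]^2$ and $S=\{0\}$, with $\chi=0$ near $\ell$, and take
$$\varphi=-\tfrac i2z^{1/2},\qquad\psi=\tfrac i2z^{1/2}.$$
Then $v=0$ for $x<0$. For $x>0$ we have $v=(0,-\sqrt x)$ and $\mu_0=(\frac12x^{-1/2},0)$. Lemma 12 applies for every $q<4$, and for every $q<\infty$ if $\alpha=0$.

The rate $d^{-1/2}$ in Theorem 4(a) is therefore attained for the problem of [6], with a smooth bound $b$. In particular, the multiplier need not belong to $\mathbf L^2(\Gamma_1)$.
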